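# GRAPH APPROXIMATION AND PRE-VECTOR QUASI-VARIATIONAL INEQUALITIES WITH NONCOMPACT VALUES

Claude

*Autonomous unpublished manuscript*

Let $V$ be an upper semicontinuous map with nonempty closed convex values, from a compact convex set into a closed convex subset $C$ of a Banach space. We show that Cellina's approximation theorem holds for every positive nonincreasing tolerance depending on the norm of the value if and only if there is no path along which $d(0,V(x))\to\infty$. The same condition is necessary and sufficient for all admissible pre-vector quasi-variational inequalities governed by $V$ to have bounded asymptotic solutions, and to have exact solutions when $C$ is locally compact. In the latter case we give an application to $\eta$-invex optimisation.

## 1. INTRODUCTION

In what follows $X,Y,Z$ are real Banach spaces, $D\ne Y$ is a closed convex cone in $Y$ with nonempty interior, and $C\subseteq Z$ is nonempty, closed and convex. Take a convex set $E\subseteq X$, set-valued maps $V:E\to2^C$ and $G:E\to 2^E$, and maps $H:E\times C\to L(X,Y)$ and $\eta:E\times E\to X$. Theorem 5 of Lin [8] concerns the following problem.

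**Pre-QVVIP.** Find $\bar x\in G(\bar x)$ and $\bar y\in V(\bar x)$ with
$$\langle H(\bar x,\bar y),\eta(u,\bar x)\rangle\not<0\quad\text{for every }u\in G(\bar x).$$

When $H(\cdot,y)$ is the derivative of an $\eta$-invex function $f(\cdot,y)$, its solutions also solve an optimisation problem.

**(P)** Find $\bar x\in G(\bar x)$ and $\bar y\in V(\bar x)$ such that $\bar x$ is a weak minimum of $f(\cdot,\bar y)$ on $G(\bar x)$.

Theorem 3 of [8] assumes that $C$ is compact. Theorems 4 and 5 and Corollary 1 there drop this assumption and ask only that $V$ be upper semicontinuous with closed convex values. Unless compact values are taken as part of upper semicontinuity, these three statements fail. Let $E=G(x)=[-1,1]$, $C=\mathbb R$ and
$$V(-1)=\mathbb R,\qquad V(x)=\Big\{\frac1{1+x}\Big\}\ \ (x>-1),\qquad H(x,y)=2(1+x)y-1,\qquad \eta(u,x)=\frac{u-x}2 .$$
On the graph of $V$ we have $H=-1$ when $x=-1$ and $H=1$ otherwise, so there is no solution. This raises a question: *for exactly which maps $V$ is the conclusion true?*

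The scalar problem goes back to Parida and Sen [10]. For later existence theorems see Tian [14] and Chowdhury and Cho [3]. Cellina [2] proved that a convex valued upper semicontinuous map has a continuous function within any fixed distance of its graph. Passing to the limit requires some compactness, as in the recent extension by Infante and Scopelliti [6]. Stallings [13] obtained fixed points from the stronger property that *every* neighbourhood of the graph contains a continuous function. The work closest to ours is that of Holá and McCoy [5]. On locally connected, locally compact paracompact spaces, they characterised the Vietoris limits of continuous *real* functions by conditions that include one called forcing local semiboundedness. We know of no earlier characterisation for vector values.

We show that the only obstruction to approximation is a path along which the values of $V$ escape to infinity.

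* Theorem 1 proves this for convex values in any Banach space, with a tolerance that may decay arbitrarily fast at infinity. Corollary 1 gives an $\mathbb R^m$-valued counterpart of [5] for convex valued relations.
* For compact convex $E$, the same condition characterises asymptotic solvability of all admissible problems (Theorem 2).
* It characterises exact solvability when $C$ is locally compact, and also when $Z$ is reflexive, $V$ is upper semicontinuous and $H$ ranges over weakly continuous maps (Theorem 3). No compact set need meet all the values of $V$.
* For norm continuous $H$, the corresponding topological path criterion is exact if and only if $C$ is locally compact or $\dim E\le1$ (Theorem 4). In the remaining case we give no criterion for exact solvability.

Theorems 5 and 6 treat coercive problems and problem (P) for locally compact $C$.

## 2. PRELIMINARIES

In $Y$ we write $a\le b$ for $b-a\in D$ and $a<b$ for $b-a\in\operatorname{int}D$. The closed ball of radius $r$ about $0$ in $Z$ is $B_r$. If $C$ is locally compact, a homothety shows that its closed bounded subsets are compact.

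By a *Peano space* we mean a nonempty connected, locally path connected metric space $E$ whose closed balls are compact. Nonempty compact convex subsets of $X$ are examples. Fix $o\in E$, give $E\times Z$ the maximum metric, and put
$$|x|=d(o,x),\qquad |(x,y)|=\max\{|x|,\|y\|\},\qquad \rho(x)=\max\{|x|,d(0,V(x))\}.$$
**The map $V$ always has nonempty closed convex values**, and $\Gamma$ denotes its graph. Upper and lower semicontinuity are understood as in [1].

**Definition 1.** $V$ is *boundedly upper semicontinuous* if, for all $a\in E$ and $r,\kappa>0$, we have $V(x)\cap B_r\subseteq V(a)+B_\kappa$ for all $x$ near $a$.

Every upper semicontinuous map has this property. It implies that $\Gamma$ is closed and that $\rho$ is lower semicontinuous. For locally compact $C$ it is equivalent to closedness of $\Gamma$.

**Definition 2.** An *escape path* for $V$ is a continuous $\gamma:[0,\infty)\to E$ with $\rho(\gamma(t))\to\infty$ and $\liminf_{t\to\infty}|\gamma(t)|<\infty$.

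For compact $E$ this just says that $d(0,V(\gamma(t)))\to\infty$. By discarding an initial part and reparametrising, we can arrange that $\rho(\gamma(t))>t$ for all $t$. For compact $E$ we can arrange that
$$d(0,V(\gamma(t)))>t+1\qquad(t\ge0).\tag{1}$$

For compact convex $E\subseteq X$, put
$$P(x,y)=\{u\in E:\langle H(x,y),\eta(u,x)\rangle<0\},$$
$$\Sigma=\{(x,y)\in E\times C: x\in G(x),\ G(x)\cap P(x,y)=\emptyset\}.$$
The solutions of the Pre-QVVIP are the points of $\Sigma\cap\Gamma$.

**Definition 3.** The Pre-QVVIP is *admissible* if

(a) $H$ and $\eta$ are continuous;

(b) $x\notin\operatorname{conv}P(x,y)$ for all $(x,y)\in E\times C$;

(c) $G$ is lower semicontinuous with nonempty closed convex values, and $\{x:x\in G(x)\}$ is closed.

The hypotheses of [8, Theorem 5] imply admissibility, provided $G$ has convex values as in [8, Theorem 3]. Indeed, the quasiconvex scalarisation assumed there is negative on $P(x,y)$ and zero at $x$.

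**Definition 4.** An *asymptotic solution* is a bounded sequence $(x_k,y_k)\in\Sigma$ such that $x_k$ converges to some $\bar x$ and $d(y_k,V(\bar x))\to0$.

**Definition 5.** $H$ is *weakly continuous* if $\langle H(x_k,y_k),v\rangle\to\langle H(x,y),v\rangle$ for every $v\in X$ whenever $x_k\to x$ and $y_k\to y$ weakly.

We shall use the following standard consequence of partitions of unity.

**(S)** If $J$ assigns a nonempty real interval to each point of a metric space, and every set $\{x:t\in J(x)\}$ is open, then $J$ has a continuous selection.

## 3. MAIN RESULTS

The first lemma builds a path from nested components, a device familiar from Iversen's theorem on asymptotic values. Its content lies in what happens when that construction stops.

**Lemma 1.** *Let $E$ be a Peano space and let $A_1\subseteq A_2\subseteq\cdots$ be compact subsets. For each $n$ let $F_n$ be a closed set disjoint from $A_n$. Then at least one of the following holds.*

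(a) *There is a continuous $\gamma:[0,\infty)\to E$ with $\liminf_{t\to\infty}|\gamma(t)|<\infty$ and $\gamma(t)\notin A_n$ whenever $t\ge n$.*

(b) *There is a continuous $\tau:E\to(1,\infty)$ such that $x\notin F_n$ whenever $n\le\tau(x)\le n+1$.*

**Proof:** The components of $U_n=E\setminus A_n$ are open and path connected. Only finitely many of them meet $F_n$. To see this, choose $r>0$ with $A_n\subseteq\{|x|<r\}$. The compact set $(F_n\cap\{|x|\le r\})\cup\{|x|=r\}$ is covered by finitely many components. Every point with $|x|>r$ is joined to $\{|x|=r\}$ inside $U_n$ by the initial part of a path to $o$.

Put $W_0=E$, and let $W_n$ be the union of those components of $U_n$ that meet $F_n$ and lie in $W_{n-1}$. Each component of $U_n$ either lies in $W_{n-1}$ or misses it. Hence
$$F_n\cap W_{n-1}\subseteq W_n\subseteq W_{n-1}.\tag{2}$$
Since $W_n$ is open and closed in $U_n$, both $F_n\cap W_n$ and $F_n\setminus W_n$ are closed in $E$.

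Suppose that some ball meets every $W_n$. The components of the sets $W_n$ that meet this ball form a tree with finite nonempty levels. By König's lemma there is a branch $O_1\supseteq O_2\supseteq\cdots$. Choose $x_n\in O_n$ in the ball. Let $\gamma$ be constant on $[0,1]$ and join $x_n$ to $x_{n+1}$ inside $O_n$ during $[n,n+1]$. Then (a) holds.

Otherwise the family $(W_n)$ is locally finite. Let $J(x)$ be the interval of all $t>1$ such that, for every $n$,
$$t>n+1\ \text{ if }x\in F_n\cap W_n,\qquad t<n\ \text{ if }x\in F_n\setminus W_n .$$
Let $k$ be the least index with $x\notin W_k$. If $x\in F_n\cap W_n$, then $n\le k-1$. If $x\in F_n\setminus W_n$, then $x\notin W_{n-1}$ by (2), so $n\ge k+1$. Thus $k+\frac12\in J(x)$.

For $t>1$, the set
$$\{x:t\notin J(x)\}=\bigcup_{n\ge t-1}(F_n\cap W_n)\ \cup\ \bigcup_{n\le t}(F_n\setminus W_n)$$
is a locally finite union of closed sets, and so is closed. By (S), $J$ has a continuous selection $\tau$, which satisfies (b). ∎

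**Theorem 1.** *Let $E$ be a Peano space and let $V:E\to2^C$ be boundedly upper semicontinuous. The following are equivalent.*

(a) *$V$ has no escape path.*

(b) *For every nonincreasing $\varepsilon:[0,\infty)\to(0,\infty)$ there is a continuous $s:E\to C$ with*
$$d\big((x,s(x)),\Gamma\big)<\varepsilon\big(|(x,s(x))|\big)\qquad(x\in E).$$

*If $C$ is locally compact, they are also equivalent to*

(c) *Every open subset of $E\times C$ containing $\Gamma$ contains the graph of a continuous map $E\to C$.*

**Proof:** Assume (a). Replacing $\varepsilon(r)$ by $\int_r^{r+1}\varepsilon$, we may suppose that $\varepsilon$ is continuous. Then
$$N=\{z\in E\times C:d(z,\Gamma)<\varepsilon(|z|)\}$$
is open. Put $A_n=\{\rho\le n\}$, $V_n(x)=V(x)\cap B_{n+1}$ and $\kappa_n=\varepsilon(n+1)/2$. The set $A_n$ is compact, and $V_n$ has nonempty values on it.

We first carry out Cellina's construction on each $A_n$. For $a\in A_n$ choose $r_a\in(0,\kappa_n)$ such that $V_n(x')\subseteq V(a)+B_{\kappa_n}$ whenever $d(x',a)<2r_a$. Finitely many of the open balls with centre $a$ and radius $r_a$ cover $A_n$. Choose $\delta_n>0$ smaller than their radii, with $\delta_1\ge\delta_2\ge\cdots$, and define
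$$M_n(x)=\operatorname{conv}\bigcup\{V_n(x'):d(x,x')<\delta_n\}.$$
Each $x\in A_n$ lies in one of the chosen balls, with centre $a$ say. Convexity gives $M_n(x)\subseteq (V(a)+B_{\kappa_n})\cap B_{n+1}$. Consequently
$$\{x\}\times M_n(x)\subseteq N\qquad(x\in A_n).\tag{3}$$

Cover $A_n$ by finitely many open balls of radius $\delta_{n+1}$ with centres $a_j\in A_n$, $j\ge1$. Choose $y_j\in V_n(a_j)$ and $y_0\in C$. Let $(\psi_j)$ be a partition of unity subordinate to these balls and, for $j=0$, to $E\setminus A_n$. Then $s_n=\sum\psi_jy_j$ is a continuous map $E\to C$, and
$$s_n(x)\in M_n(x)\cap M_{n+1}(x)\qquad(x\in A_n).\tag{4}$$

Join these maps by setting
$$S(x,t)=(n+1-t)s_n(x)+(t-n)s_{n+1}(x)\qquad(n\le t\le n+1).$$
If $x\in A_n$, then by (4) both $s_n(x)$ and $s_{n+1}(x)$ lie in the convex set $M_{n+1}(x)$. By (3), $A_n$ is therefore disjoint from
$$F_n=\{x:(x,S(x,t))\notin N\text{ for some }t\in[n,n+1]\}.$$
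This set is closed because $[n,n+1]$ is compact. Alternative (a) of Lemma 1 would give an escape path, so there is a function $\tau$ as in alternative (b). The graph of $s(x)=S(x,\tau(x))$ lies in $N$, which proves (b).

Call a set $\Lambda\subseteq E\times C$ *remote* if each $\Lambda_r=\{z\in\Lambda:|z|\le r\}$ is empty or has positive distance from $\Gamma$. Taking $\varepsilon(r)=\min\{1,d(\Lambda_r,\Gamma)\}$, with value $1$ when $\Lambda_r$ is empty, we see that (b) implies:
$$\text{every remote set is missed by the graph of some continuous map }E\to C.\tag{5}$$
If $C$ is locally compact, every closed set disjoint from $\Gamma$ is remote. Hence (b) implies (c).

Finally, let $\gamma$ be an escape path with $\rho(\gamma(t))>t$, and consider the closed set
$$\Lambda=\{z=(x,y)\in E\times C: x=\gamma(|z|)\}.$$
It is remote. Otherwise there are $z_k\in\Lambda$ and $z_k'=(x_k',y_k')\in\Gamma$ with $d(z_k,z'_k)\to0$ and $|z_k|\to t<\infty$. Then $x'_k\to\gamma(t)$ and $\rho(x_k')\le|z_k'|\to t$. Lower semicontinuity gives $\rho(\gamma(t))\le t$, a contradiction.

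On the other hand, let $s:E\to C$ be continuous. The function $|(\gamma(t),s(\gamma(t)))|-t$ is nonnegative at $0$. It takes negative values, since $\gamma$ returns to a fixed compact ball at arbitrarily large times. It therefore has a zero, so the graph of $s$ meets $\Lambda$. Thus both (b) and (c) fail. ∎

Recall that $\Gamma$ is a *Vietoris limit of continuous functions* if, whenever $N,N_1,\dots,N_k$ are open sets with $\Gamma\subseteq N$ and $\Gamma\cap N_i\neq\emptyset$, some continuous function has its graph inside $N$ and meeting every $N_i$.

**Corollary 1.** *Let $E$ be a Peano space with more than one point, and let $V:E\to2^{\mathbb R^m}$ have closed graph and nonempty convex values. Then $\Gamma$ is a Vietoris limit of continuous functions if and only if $V$ has no escape path.*

**Proof:** Necessity follows from Theorem 1. For sufficiency, choose $(x_i,y_i)\in\Gamma\cap N_i$. Let $O_i$ be the component of $\{y:(x_i,y)\in N\}$ containing $V(x_i)$. Remove from $N$ the closed sets $\{x_i\}\times(\mathbb R^m\setminus O_i)$ and apply Theorem 1. We obtain a continuous $s$ with graph in $N$ and $s(x_i)\in O_i$.

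Let $p_i:[0,1]\to O_i$ be a path from $s(x_i)$ to $y_i$. Since $E$ has no isolated points, there are continuous $\beta_i:E\to[0,1]$ that attain the value $1$ and have pairwise disjoint supports arbitrarily close to the respective points $x_i$. If the supports are close enough, the function
$$s(x)+\sum_i\big(p_i(\beta_i(x))-s(x_i)\big)$$
has its graph in $N$, by compactness of the paths, and this graph meets each $N_i$. ∎

For $m=1$, Corollary 1 is another form of the theorem of Holá and McCoy on this class of domains.

The next lemma is of a known type; compare Shafer and Sonnenschein [12] and Cubiotti [4]. We include the short proof.

**Lemma 2.** *Let $E\subseteq X$ be nonempty, compact and convex, and let $G$ satisfy Definition 3(c). Suppose that $P:E\to2^E$ has open graph and that $x\notin\operatorname{conv}P(x)$ for all $x$. Then some $x\in G(x)$ satisfies $G(x)\cap P(x)=\emptyset$.*

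**Proof:** Suppose not, and let $\Delta$ be the fixed point set of $G$. By Michael's theorem [9], a continuous selection of $G$ passes through any prescribed point of its graph. For $a\in\Delta$ choose such a selection $g_a$ with $g_a(a)\in P(a)$. Finitely many of the open sets $\{x:g_a(x)\in P(x)\}$, together with $E\setminus\Delta$, cover $E$.

Combine the corresponding selections by a partition of unity, using any continuous selection on $E\setminus\Delta$. This gives a continuous selection $g$ of $G$ with $g(x)\in\operatorname{conv}P(x)$ on $\Delta$. By Schauder's theorem $g$ has a fixed point $x$. Then $x\in\Delta$ and $x\in\operatorname{conv}P(x)$, a contradiction. ∎

**Lemma 3.** *Let $E\subseteq X$ be nonempty, compact and convex, and let $\zeta:C\to E$ be continuous. There is an admissible Pre-QVVIP with $G(x)=E$, $\eta(u,x)=u-x$ and $\Sigma=\{(\zeta(y),y):y\in C\}$. If $\zeta$ takes weakly convergent sequences to norm convergent sequences, then $H$ is weakly continuous.*

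**Proof:** Since $E$ is separable, there are functionals $\ell_j$ of norm at most one that separate its points. Define $Q:X\to\ell^2$ by $Qx=(2^{-j}\ell_j(x))_j$. Fix $w\in\operatorname{int}D$, and let $H$ be the derivative in $x$ of
$$f(x,y)=\tfrac12\|Q(x-\zeta(y))\|^2\,w.\tag{6}$$
Then $P(x,y)$ consists of the points $u\in E$ for which the inner product of $Q(x-\zeta(y))$ and $Q(u-x)$ is negative. This set is convex and omits $x$. It is empty if $x=\zeta(y)$, and it contains $\zeta(y)$ otherwise. The continuity assertions follow from the formula for $H$. ∎

**Theorem 2.** *Let $E\subseteq X$ be nonempty, compact and convex, and let $V:E\to2^C$ be boundedly upper semicontinuous. Every admissible Pre-QVVIP governed by $V$ has an asymptotic solution if and only if $V$ has no escape path.*

**Proof:** Suppose that there is no escape path. For any continuous $s:E\to C$, Lemma 2 applied to $x\mapsto P(x,s(x))$ shows that the graph of $s$ meets $\Sigma$. By (5), $\Sigma$ is not remote. So there are bounded sequences $(x_k,y_k)\in\Sigma$ and $(x_k',y_k')\in\Gamma$ whose distance tends to zero. Pass to a subsequence with $x_k\to\bar x$. Definition 1 gives $d(y_k',V(\bar x))\to0$, and hence $d(y_k,V(\bar x))\to0$.

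Conversely, let $\gamma$ satisfy (1), and apply Lemma 3 to $\zeta(y)=\gamma(\|y\|)$. An asymptotic solution would have a subsequence with $\|y_k\|\to t$. Then $\bar x=\gamma(t)$ and $d(0,V(\bar x))\le t$, contrary to (1). ∎

**Theorem 3.** *Let $E$ and $V$ be as in Theorem 2. If $C$ is locally compact, the following are equivalent.*

(a) *$V$ has no escape path.*

(b) *Every admissible Pre-QVVIP governed by $V$ has a solution.*

(c) *For every continuous $\zeta:C\to E$ there is $y\in C$ with $y\in V(\zeta(y))$.*

(d) *Every neighbourhood of $\Gamma$ contains the graph of a continuous map $E\to C$.*

*If instead $Z$ is reflexive and $V$ is upper semicontinuous, then (a) is equivalent to*

(e) *Every admissible Pre-QVVIP governed by $V$ with weakly continuous $H$ has a solution.*

**Proof:** Assume (a) and take an asymptotic solution. After passing to a subsequence, $y_k\to\bar y$, in norm in the first case and weakly in the second. The function $d(\cdot,V(\bar x))$ is convex and continuous, so $\bar y\in V(\bar x)$. Also $\bar x\in G(\bar x)$.

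Given $u\in G(\bar x)$, choose $u_k\in G(x_k)$ with $u_k\to u$. The operators $H(x_k,y_k)$ converge pointwise and so are uniformly bounded. Therefore
$$\langle H(x_k,y_k),\eta(u_k,x_k)\rangle\to\langle H(\bar x,\bar y),\eta(u,\bar x)\rangle .$$
The complement of $-\operatorname{int}D$ is closed, so $(\bar x,\bar y)$ is a solution. This proves (b) and (e) in their respective cases.

Lemma 3 shows that (b) implies (c). If $\gamma$ satisfies (1), then $\zeta(y)=\gamma(\|y\|)$ violates (c). Thus (c) implies (a), and Theorem 1 gives the equivalence with (d).

It remains to show that an escape path rules out (e). Let $\gamma$ satisfy (1). For each $t\in[k,k+1]$, some functional of norm one exceeds $k+1$ throughout $V(\gamma(t))$. By upper semicontinuity the same functional works for nearby $t$. Hence there is a finite set $L_k$ of such functionals with $\max_{\ell\in L_k}\ell(y)>k+1$ whenever $t\in[k,k+1]$ and $y\in V(\gamma(t))$. Put
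$$\theta(y)=\sum_{k\ge0}(k+1)\max_{\ell\in L_k}(\ell(y)-k)_+ .$$
Terms with $k\ge\|y\|$ vanish, so $\theta$ is weakly sequentially continuous. Moreover $\theta>t$ on $V(\gamma(t))$. Thus $\zeta=\gamma\circ\theta$ satisfies $y\notin V(\zeta(y))$ for all $y$, and Lemma 3 gives a problem violating (e). ∎

**Remark.** Condition (c), imposed over polytopes, is the property behind Park's better admissible class [11]. Theorem 3 shows that here this fixed point property forces approximability.

The criterion cannot be reduced to the existence of a compact valued upper semicontinuous submap. Let $E=[0,1]^2$. For finite sequences $\sigma$ of positive integers choose nonempty open intervals $I_\sigma\subseteq(0,1)$, such that the intervals of the immediate extensions of $\sigma$ have disjoint closures inside $I_\sigma$. For $\sigma$ of length $n\ge1$ put $R_\sigma=I_\sigma\times(0,1/n)$. Given a tree $T$ of such sequences, let $\nu_T(x)$ count the $\sigma\in T$ with $x\in R_\sigma$. This number is finite and lower semicontinuous in $x$, so $V_T(x)=[\nu_T(x),\infty)$ is upper semicontinuous.

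The components of $\{\nu_T\ge n\}$ are the rectangles $R_\sigma$ with $\sigma\in T$ of length $n$. Thus $V_T$ has an escape path exactly when $T$ has an infinite branch. If $T$ has arbitrarily long sequences but no infinite branch, every admissible problem is solvable, although no compact set meets all the values of $V_T$.

In fact no Borel condition on the graph, in the Effros sense, is equivalent to (b). Since $\nu_T(x)$ is jointly lower semicontinuous in $(T,x)$, the trees for which the graph of $V_T$ meets a given compact set form a closed set. So the graph is a Borel function of $T$, whereas the trees without infinite branches form a non-Borel set [7, 27.1].

When $C$ is not locally compact, bounded values can also fail to accumulate. Call a continuous $\gamma:[0,\infty)\to E$ a *vanishing path* if every compact subset of $C$ misses $V(\gamma(t))$ for all large $t$. For compact $E$ and locally compact $C$, these are exactly the escape paths.

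**Theorem 4.** *Let $E\subseteq X$ be nonempty, compact and convex. If an upper semicontinuous $V:E\to2^C$ has a vanishing path, then some admissible Pre-QVVIP governed by $V$ has no solution. The converse holds for all upper semicontinuous $V:E\to 2^C$ if and only if $C$ is locally compact or $\dim E\le1$.*

**Proof:** We use the following consequence of (S).

$(*)$ If $\mathcal R\subseteq C\times[1,\infty)$ and each $y\in C$ has a neighbourhood $O$ with $O\times[t,\infty)\subseteq \mathcal R$ for some $t$, then $\mathcal R$ contains the graph of a continuous function on $C$.

To obtain it, let $J(y)$ be the set of all such $t$.

Let $\gamma$ be a vanishing path. A convergent sequence together with its limit is compact, so $(*)$ applies to $\{(y,t):t\geq 1,\ y\notin V(\gamma(t))\}$. We obtain a continuous $\zeta:C\to E$ with $y\notin V(\zeta(y))$ for all $y$. Lemma 3 now proves the first assertion. For locally compact $C$ the converse follows from Theorem 3, and it is trivial when $E$ is a point.

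*The case $\dim E=1$.* Identify $E$ with $[0,1]$ and suppose that an admissible problem has no solution. For $(x,y)\in\Gamma$, call $u\in G(x)$ a *witness* if $x\notin G(x)$ or $u\in P(x,y)$. Witnesses exist, and by Definition 3(b),(c) they all lie strictly on one side of $x$. Give $(x,y)$ the sign of $u-x$.

If $(x_k,y_k)\to(x,y)$ in $\Gamma$, a witness at $(x,y)$ is a limit of points $u_k\in G(x_k)$, and these are eventually witnesses. So the sign is locally constant on $\Gamma$. Since $V(x)$ is connected, the sign depends only on $x$. It is positive at $0$ and negative at $1$. We need two facts.

(i) If $x_k\to x$, each $x_k$ has sign opposite to that of $x$, and $y_k\in V(x_k)$, then $(y_k)$ has no convergent subsequence. This holds because $\Gamma$ is closed and the sign is locally constant on it.

(ii) Each $x$ has a $\delta(x)>0$ such that $V(x')\subseteq V(x)$ whenever $|x'-x|<\delta(x)$ and $x'$ has the opposite sign. Otherwise there are $x_k,y_k$ as in (i) with $y_k\notin V(x)$. The points $y_k$ then form a closed set disjoint from $V(x)$, which contradicts upper semicontinuity.

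Let $\Omega\subseteq[0,1]$ be the nonempty closed set of points at which the sign is not locally constant. By Baire's theorem there are $j\ge1$, a relatively open interval $I$ meeting $\Omega$, and a sign, say positive, such that the positive points $x\in\Omega$ with $\delta(x)>1/j$ are dense in $\Omega\cap I$.

Suppose that $x'\in\Omega\cap I$ is negative, and take such points $x_k\to x'$. By (ii), $V(x')\subseteq V(x_k)$ for large $k$. A constant sequence in $V(x')$ then contradicts (i). Hence all of $\Omega\cap I$ is positive.

Since $I$ meets $\Omega$, it contains a negative point $a$, and $a\notin\Omega$. Move from $a$ towards a point of $\Omega\cap I$, and let $a'$ be the first point of $\Omega$ reached. The sign is negative before $a'$ and positive at $a'$. By (i), this half-open segment is a vanishing path.

*The case where $\dim E\ge2$ and $C$ is not locally compact.* After a translation, $0\in C$. The set $C\cap B_1$ is not totally bounded, so there are $c>0$ and points $v_k\in C\cap B_1$ with
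$$d(v_{k+1},\operatorname{span}\{v_1,\dots,v_k\})\ge c .$$
Define $b:[1,\infty)\to C\cap B_1$ by $b(k+\lambda)=(1-\lambda)v_k+\lambda v_{k+1}$ for $0\le\lambda\le1$. For $k\ge2$, the distance from $b(k+\lambda)$ to $\operatorname{span}\{v_1,\dots,v_{k-1}\}$ is at least $\max\{\lambda c,\,c-2\lambda\}\ge c^2/(c+2)$. Thus
$$(b(t_k))\text{ has no convergent subsequence when }t_k\to\infty.\tag{7}$$

On the compact square $[1,\infty]^2$, let $V_0(p,q)$ be the segment joining $b(p)$ to $b(q)/p$ when $p,q<\infty$, and let $V_0(p,q)=C$ otherwise. This map is upper semicontinuous. The set $E$ contains a triangle, so there is an embedding $\iota:[1,\infty]^2\to E$. By Tietze's theorem $\iota$ has a continuous left inverse $\pi$. Put $V=V_0\circ\pi$.

Every sequence $(p_k,q_k)$ has a subsequence along which points of $V_0(p_k,q_k)$ can be chosen to converge. If infinitely many of the values equal $C$, choose $0$. Otherwise choose $b(p_k)$ if $(p_k)$ has a bounded subsequence, and $b(q_k)/p_k\to0$ if it has none. Hence $V$ has no vanishing path.

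By (7) and $(*)$ there is a continuous $p:C\to[1,\infty)$ with $y\ne b(p(y))$ for all $y$. We claim that $(*)$ also applies to $\{(y,q):y\notin V_0(p(y),q)\}$. If not, there are $y_k\to y$, $q_k\to\infty$ and $\lambda_k\to\lambda$ in $[0,1]$ with
$$y_k=(1-\lambda_k)\,b(p(y_k))+\lambda_k\,b(q_k)/p(y_k).$$
If $\lambda=0$, then $y=b(p(y))$. If $\lambda>0$, then $b(q_k)$ converges. Both are impossible.

So there is a continuous $q:C\to[1,\infty)$ such that $\zeta(y)=\iota(p(y),q(y))$ satisfies $y\notin V(\zeta(y))$ for all $y$. Lemma 3 gives an admissible problem without solutions. ∎

We next determine the hypothesis needed in [8, Theorem 4] when $C$ is locally compact.

**Theorem 5.** *Let $C$ be locally compact, let $E\subseteq X$ be convex, and let $K\subseteq E$ be nonempty, compact and convex. Suppose that $V:K\to2^C$ has closed graph. Consider continuous functions $\phi:E\times C\times E\to\mathbb R$ such that, for all $(x,y)\in E\times C$,*

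(a) *$\phi(x,y,\cdot)$ is quasiconvex and $\phi(x,y,x)\ge0$;*

(b) *if $x\notin K$, then $\phi(x,y,u)<0$ for some $u\in K$.*

*Every such $\phi$ admits $\bar x\in K$ and $\bar y\in V(\bar x)$ with $\phi(\bar x,\bar y,\cdot)\ge0$ on $E$ if and only if $V$ has no escape path in $K$.*

**Proof:** Suppose that there is no escape path, but that the closed set
$$\{(x,y)\in K\times C:\phi(x,y,\cdot)\ge0\text{ on }E\}$$
misses $\Gamma$. By Theorem 1 it misses the graph of a continuous $s:K\to C$. By compactness there are $u_1,\dots,u_m\in E$ with $\min_i\phi(x,s(x),u_i)<0$ for all $x\in K$.

Extend $s$ to a continuous map from the compact convex set $E'=\operatorname{conv}(K\cup\{u_1,\dots,u_m\})$ into $C$, using Dugundji's extension theorem. Lemma 2, with $G\equiv E'$, gives $x\in E'$ such that $\phi(x,s(x),\cdot)\ge0$ on $E'$. By (b), $x\in K$. This contradicts the choice of the $u_i$.

Conversely, an escape path gives a continuous $\zeta:C\to K$ with $y\notin V(\zeta(y))$ for all $y$. The function $\phi(x,y,u)=\|u-\zeta(y)\|-\|x-\zeta(y)\|$ satisfies (a) and (b) and admits no solution. ∎

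**Theorem 6.** *Let $E$ and $V$ be as in Theorem 2, and let $C$ be locally compact. Consider $f:X\times C\to Y$, Fréchet differentiable in its first variable with derivative $H$, such that the Pre-QVVIP with data $G,H,\eta$ is admissible and*
$$f(u,y)-f(x,y)\ge\langle H(x,y),\eta(u,x)\rangle\qquad(u,x\in E,\ y\in C).$$
*Problem (P) is solvable for all such $f,G,\eta$ if and only if $V$ has no escape path.*

**Proof:** If there is no escape path, Theorem 3 gives a solution $(\bar x,\bar y)$ of the Pre-QVVIP. Any $u\in G(\bar x)$ with $f(u,\bar y)<f(\bar x,\bar y)$ would satisfy $\langle H(\bar x,\bar y),\eta(u,\bar x)\rangle<0$. Hence $(\bar x,\bar y)$ solves (P).

If there is an escape path, take a continuous $\zeta$ violating Theorem 3(c). Define $f$ by (6), with $G\equiv E$ and $\eta(u,x)=u-x$. The only weak minimum of $f(\cdot,y)$ on $E$ is $\zeta(y)$, so (P) has no solution. ∎
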